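# Order-Optimal Tracking of Speed-Limited, Possibly Infeasible References for Uncertain Euler-Lagrange Systems with State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely an uncertain, fully actuated Euler-Lagrange (E-L) system can follow a reference that may be infeasible and is not known in advance. The benchmark is the ultimate error $E$ of the best controller that knows the model and the future and obeys the same constraints. The actuators are assumed to overcome gravity, friction, Coriolis and disturbance forces with a margin. The reference must start near the plant, stay inside the safe set with a margin, and move below an explicit speed, but its acceleration is unrestricted. A saturated controller with one adaptive scalar, using only bounds on the dynamics, then enforces the state and input constraints for every such reference. Its ultimate error is $O(E)$ if the torque set is a polytope and $O(E^{2/3})$ if it is a Euclidean ball. These orders are optimal among deterministic causal controllers. Already for the double integrator, no other convex body admits a constant factor, and the exponent $2/3$ is sharp in dimension at least two. In the worst case, the speed bound is tight within a factor $2\sqrt2$.

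## I. Introduction

A robot must respect limits on position, velocity and torque while following commands that are often produced online. With an uncertain model, nobody can certify that these commands are feasible. A controller should therefore remain safe when they are not, and should lose little more accuracy than the limits force it to lose.

Barrier Lyapunov functions enforce state constraints [2], and auxiliary errors or modified reference models accommodate saturation [3], [4]. Ghosh and Bhasin [1] combined a barrier function with an auxiliary error for E-L systems with known inertia. They aimed at asymptotic tracking under the natural hypothesis that *some* feasible policy achieves it. Other results replace that hypothesis by sufficient conditions in which the torque limit dominates a bound on the demand of the reference [5], [6].

A second line of work relaxes the error bound during saturation [7]–[9]. In [7] the relaxed bound is shown to stay bounded for a sufficiently large saturation level. The E-L result [9] bounds the error by the controller's own saturation mismatch, under a condition involving the reference acceleration. Anti-windup theory compares the saturated loop with a given unconstrained loop [10]. None of these guarantees compares the error with the least error that the constrained plant could achieve.

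The main contribution of this paper is such a comparison, with matching lower bounds.

1. Under the margin, speed and initial conditions in Assumptions 1–3, an explicit controller is safe for every reference and nearly matches every admissible motion on every time interval (Theorem 1). In particular, it tracks asymptotically whenever any policy can. It uses no inertia matrix, regressor or preview.
2. A constant factor is attainable for this class of plants if and only if the convex torque set is a polytope. For a ball, against a benchmark that leaves a small fraction $\eta$ of the torque unused, the optimal order is $\min\{E^{2/3},E/\sqrt\eta\}$ (Theorems 1 and 2). Thus the ball constraint of [1] and the inscribed box used there to enforce it obey different laws.
3. Above a comparable speed, feasibility does not imply that a deterministic causal controller can track, even if the model is known (Theorem 3). Hence Theorem 1 of [1] needs a further hypothesis.

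Several ideas come from earlier work. Rote [11] showed that a pursuer with imprecise observations loses distance like $t^{1/3}$ to an equally fast evader. That is the kinematic origin of the exponent $2/3$ and of the hidden manoeuvres in Section IV. Bounded sensitivity of polyhedral dynamics appears in [12], [13], and Lemma 1 is in the spirit of those constructions. The adaptive error width follows [7], [8], and the modified reference model follows the idea of [4].

## II. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathbb B$ is the closed unit ball, $\|x\|_M=(x^TMx)^{1/2}$, and $a_+=\max\{a,0\}$. Differential relations hold almost everywhere.

### A. Problem Statement

Consider the E-L system
$$M(t,q)\ddot q+h(t,q,\dot q)=\tau,\qquad q,\tau\in\mathbb R^n,\tag{1}$$
where $h=V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)-d(t)$ collects the Coriolis, gravity, friction and disturbance terms. Both $M$ and $h$ are unknown, and $q,\dot q$ are measured.

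**Constraint on plant state:** The state must remain in $\Omega_q=\{(q,\dot q):\|q\|<\beta_1,\ \|\dot q\|<\beta_2\}$.

Only the following properties of the dynamics are used. They hold on the closure $\bar\Omega_q$ for all $t\ge0$, with known constants.

**Property 1.** $M$ is $C^1$ and symmetric, with $m_1I\le M\le m_2I$ and $m_1>0$. It is $L_M$-Lipschitz in $q$, and $\|\dot M\|\le m_3$ along every path with state in $\bar\Omega_q$.

**Property 2.** $h$ is measurable in $t$, and
$$\|h(t,q,v)-h(t,q',v')\|\le L_1\|q-q'\|+L_2\|v-v'\|.$$

**Assumption 1.** The reference $q_d$ has a locally Lipschitz derivative. For known $\omega>0$ and $0<\alpha_i<\beta_i$,
$$\|q_d\|\le\alpha_1,\qquad\|q_d+\dot q_d/\omega\|\le\alpha_1,\qquad\|\dot q_d\|\le\alpha_2 .$$

The controller receives only the current values of $q_d,\dot q_d,\ddot q_d$. The tracking error is $e=q-q_d$.

**Constraint on control input:** The torque must remain in a compact convex set $U$ with $0$ in its interior. Put
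$$\tau_{\max}=\max_{u\in U}\|u\|,\qquad\sigma(\nu)=\max_{u\in U}\nu^Tu,\qquad\mu=\sqrt{m_2/m_1},$$
$$L=L_1+\frac{2\tau_{\max}L_M}{m_1},\qquad S=2\sqrt{m_2^2\omega^2+L^2/\omega^2}+2L_2 .$$

**Assumption 2.** There is a known $\tau_0>0$ such that

- (a) $h+\tau_0\mathbb B\subset U$ on $\bar\Omega_q$ for all $t$;
- (b) $S\alpha_2<\tau_0$.

*Remark 1:* For $L>0$ and $\omega^2=L/m_2$, condition (b) becomes
$$2\alpha_2\big(\sqrt{2m_2L}+L_2\big)<\tau_0.\tag{2}$$
It says that the dynamics change little over one braking manoeuvre, and it does not involve $\ddot q_d$. For example, $\ddot q+\sin q=\tau+d$ with $|\tau|\le5$ and $|d|\le1$ satisfies Assumption 2 with $\tau_0=3$ and $\omega=\alpha_2=1$.

A path $p$ with absolutely continuous derivative is an *admissible motion with reserve* $\eta\in[0,1]$ on an interval if $(p,\dot p)\in\bar\Omega_q$ there and
$$\tau_p+\eta\tau_{\max}\mathbb B\subset U,\qquad\tau_p:=M(t,p)\ddot p+h(t,p,\dot p).$$
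Its error is
$$E_p(t)=\|p(t)-q_d(t)\|+\|\dot p(t)-\dot q_d(t)\|.$$
Any controller that respects the constraints produces an admissible motion with reserve $0$, whatever it knows about the model, the future reference or the future disturbance.

The control objective is to satisfy both constraints and to bound $\|e\|+\|\dot e\|$ in terms of $E_p$, simultaneously for all admissible motions $p$.

## III. Proposed Methodology

In this section $U$ is either a polytope or the ball $\tau_{\max}\mathbb B$. The plant follows an auxiliary trajectory $q_m$, governed by an adaptive scalar $\varepsilon(t)\in(0,1]$. Define
$$e_m=q-q_m,\qquad r=\dot e_m+\omega e_m,\qquad y=-\frac r{\kappa\varepsilon},\tag{3}$$
where $\kappa>0$ is a constant.

### A. Input Constraint Satisfaction by Projection

Let $P$ be the Euclidean projection onto $U$. The control input is
$$\tau=P(ky),\tag{4}$$
with a constant $k>0$. For separate joint limits, $P$ is ordinary clipping.

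The analysis will use a vector $x$ that depends on the unknown benchmark motion, whereas (4) uses the nearby vector $y$. The following lemma bounds the torque wasted by this discrepancy. Put $N_0=\sqrt{m_1}/4$.

**Lemma 1.** There exist $\theta\in(0,1/(16\mu)]$ and a compact set $\mathcal A$ of pairs $(\nu,\rho)$, with $\|\nu\|=1$ and $0\le\rho\le N_0/4$, that depend only on $U,m_1,m_2$ and have the following properties. For $m_1I\le M\le m_2I$, the function
$$N(x,M)=\max_{(\nu,\rho)\in\mathcal A}\Big(\frac{\nu^TMx}{\|\nu\|_M}+\rho\Big)\tag{5}$$
satisfies $\|x\|_M\le N\le\|x\|_M+N_0/4$. If $N(x,M)\ge N_0$, $\|x-y\|\le\theta$ and $k\ge\tau_{\max}/\theta$, then every maximizer in (5) satisfies
$$\sigma(\nu)-\nu^TP(ky)\le c_U\|x-y\|^2,\tag{6}$$
where $c_U=32\mu^2\tau_{\max}$ for the ball and $c_U=0$ for a polytope.

*Proof.* In both cases $\mathcal A$ will contain $(\nu,0)$ for every unit $\nu$, which gives the bounds on $N$.

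*Case 1: the ball.* Take only these pairs, and $\theta=1/(16\mu)$. Then $\nu=x/\|x\|$ and $\|x\|\ge1/(4\mu)$. Hence $k\|y\|\ge\tau_{\max}$, and the left side of (6) equals
$$\frac{\tau_{\max}}2\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^2\le\frac{2\tau_{\max}\|x-y\|^2}{\|x\|^2}\le c_U\|x-y\|^2.$$

*Case 2: a polytope.* For each nonempty face $F$, including $U$ itself, let
$$\mathcal K_F=\{\nu:\nu^Tu=\sigma(\nu)\text{ for all }u\in F\}.$$
If $F\vee F'$ is the smallest face containing $F$ and $F'$, then $\mathcal K_{F\vee F'}=\mathcal K_F\cap\mathcal K_{F'}$. Let $D_F$ be the distance from $x$ to $\mathcal K_F$ in the norm $\|\cdot\|_M$.

By Hoffman's bound [14], the distance to the intersection of two polyhedral cones is at most a constant times the sum of the distances to them. Thus there is $H=H(U,m_1,m_2)$ with
$$D_{F\vee F'}\le H(D_F+D_{F'})$$
for all $x,M,F,F'$. Define
$$\rho_0=0,\qquad\rho_{j+1}=(1+4H^2)\rho_j+11H^2m_2\theta^2/N_0,$$
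and choose $\theta\le1/(16\mu)$ so small that $\rho_n\le N_0/4$. Let $\mathcal A$ consist of all pairs $(\nu,\rho_{\dim F})$ with $\nu$ a unit vector in $\mathcal K_F$. The cones of the vertices cover $\mathbb R^n$, so all pairs $(\nu,0)$ occur.

Write $s=\|x\|_M\ge3N_0/4$. Let $\ell_F$ be the supremum of $\nu^TMx/\|\nu\|_M$ over nonzero $\nu\in\mathcal K_F$. Projection onto a cone gives $s^2=D_F^2+(\ell_F)_+^2$. Suppose the maximizer in (5) comes from a face $F$ of dimension $j$. Then $\ell_F\ge s-\rho_j>0$, so $D_F^2\le2s\rho_j$.

Let $F'$ be the smallest face containing $P(ky)$. Since $y-P(ky)/k\in\mathcal K_{F'}$, we have $D_{F'}\le2\sqrt{m_2}\,\theta$. If $F'\not\subset F$, then $F''=F\vee F'$ has dimension at least $j+1$, and
$$\frac{D_{F''}^2}s\le4H^2\rho_j+\frac{8H^2m_2\theta^2}s<\rho_{j+1}-\rho_j .$$
It follows that
$$(\ell_{F''})_+\ge s-D_{F''}^2/s>s+\rho_j-\rho_{j+1}>0.$$
Hence $\ell_{F''}+\rho_{\dim F''}>s+\rho_j\ge N$, a contradiction. Therefore $P(ky)\in F$, and the left side of (6) is zero. ∎

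### B. State Constraint Satisfaction by Adaptive Feedforward

The auxiliary trajectory is generated by
$$\ddot q_m+2\omega\dot q_m+\omega^2(q_m-q_d)=(1-\varepsilon)(\ddot q_d+2\omega\dot q_d),\tag{7}$$
with $q_m(0)=q(0)$, $\dot q_m(0)=\dot q(0)$ and $\varepsilon(0)=1$. For $\varepsilon=1$ this is a low-pass filter, and for $\varepsilon=0$ it reproduces $q_d$ asymptotically. Intermediate values give up accuracy of order $\varepsilon$ in exchange for spare torque of the same order.

**Assumption 3.** The initial state satisfies
$$\|q(0)\|,\ \|q(0)+\dot q(0)/\omega\|\le\alpha_1,\qquad\|\dot q(0)\|,\ \|\dot q(0)+\omega e(0)\|\le\alpha_2 .$$

This holds, for instance, if $e(0)=\dot e(0)=0$. By Assumption 2(b), one can choose $\bar\alpha_i\in(\alpha_i,\beta_i)$ with $S\bar\alpha_2<\tau_0$. Put
$$\gamma=\tau_0-S\bar\alpha_2>0,\qquad\lambda=\frac\omega4\min_{i=1,2}\Big(1-\frac{\alpha_i}{\bar\alpha_i}\Big).$$

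**Lemma 2.** Let Assumptions 1–3 hold. Let $\varepsilon$ be locally absolutely continuous with values in $(0,1]$, with $\varepsilon(0)=1$ and $\dot\varepsilon\ge-\lambda\varepsilon$. Then
$$\|q_m\|\le\bar\alpha_1,\qquad\|\dot q_m\|\le\bar\alpha_2,\qquad\max\{\omega\|q_m-q_d\|,\|\dot q_m-\dot q_d\|\}\le2\bar\alpha_2\varepsilon.\tag{8}$$
Moreover, $a_m:=\ddot q_m-(1-\varepsilon)\ddot q_d$ satisfies
$$m_2\|a_m\|+L\|q_m-q_d\|+L_2\|\dot q_m-\dot q_d\|\le(\tau_0-\gamma)\varepsilon.\tag{9}$$

*Proof.* Define $v,w,z$ by
$$\dot q_m=(1-\varepsilon)\dot q_d+\varepsilon v,\qquad\omega(q_d-q_m)=\varepsilon(v+w),\qquad z=q_d-w/\omega .$$
Equation (7) gives $a_m=\varepsilon\omega(w-v)$. With $g=\dot\varepsilon/\varepsilon\ge-\lambda$, differentiation yields
$$\begin{aligned}
\dot w&=g(-\dot q_d-w)+\omega(\dot q_d-w),\\
\dot v&=g(\dot q_d-v)+\omega(w-v),\\
\dot z&=g(q_d+\dot q_d/\omega-z)+\omega(q_d-z).
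\end{aligned}$$
Each equation has the form $\dot\xi=g(a-\xi)+\omega(b-\xi)$. If $\|a\|,\|b\|\le R_0<R\le\|\xi\|$, then
$$\tfrac d{dt}\|\xi\|\le\big(2\lambda-\omega(1-R_0/R)\big)\|\xi\|.$$
So the ball of radius $R$ is invariant whenever $2\lambda\le\omega(1-R_0/R)$.

Let $\alpha'=(\alpha_2+\bar\alpha_2)/2$. Apply this fact to $w$, $v$ and $z$ in turn, with $(R_0,R)=(\alpha_2,\alpha')$, $(\alpha',\bar\alpha_2)$ and $(\alpha_1,\bar\alpha_1)$. Assumption 3 places the initial values in these balls. Hence $\|v\|,\|w\|\le\bar\alpha_2$ and $\|z\|\le\bar\alpha_1$.

This proves the last two bounds in (8). The first follows by integrating
$$q_m+\dot q_m/\omega=(1-\varepsilon)(q_d+\dot q_d/\omega)+\varepsilon z,$$
whose right side has norm at most $\bar\alpha_1$. Finally, $\|w-v\|^2+\|w+v\|^2\le4\bar\alpha_2^2$. By the Cauchy–Schwarz inequality, the left side of (9) is at most $S\bar\alpha_2\varepsilon$. ∎

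Lemma 2 allows $\varepsilon$ to increase arbitrarily fast. The adaptive law is therefore chosen as
$$\dot\varepsilon=-\lambda\varepsilon+(1-\varepsilon)\frac{\mu^2}\kappa\|\ddot q_d\|\,(2\|y\|-1)_+ .\tag{10}$$
With $K=\mu(3L/\omega+5L_2+6m_2\omega)+3\mu^2m_3$, the gains must satisfy
$$k\ge\max\Big\{\frac{\tau_{\max}}\theta,\frac{\tau_{\max}^2}\gamma\Big\},\qquad0<\kappa<\min\Big\{\frac\gamma{4K},\frac{\omega(\beta_1-\bar\alpha_1)}{3\mu},\frac{\beta_2-\bar\alpha_2}{5\mu}\Big\}.\tag{11}$$
Define
$$\psi_\eta(E)=\begin{cases}E,&U\text{ a polytope},\\ \min\{E^{2/3},\,E/\sqrt\eta\},&U\text{ a ball},\end{cases}$$
where the minimum means $E^{2/3}$ if $\eta=0$. For $n=1$, $U$ is treated as a polytope.

**Theorem 1.** Let $U$ be a polytope or a ball, and let Properties 1–2, Assumptions 1–3 and (11) hold. There is a constant $C$, depending only on $U$, the known bounds and the gains, such that the controller (3), (4), (7), (10) has the following properties.

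(i) The closed loop has a unique solution on $[0,\infty)$. The state remains in $\Omega_q$, and the torque is continuous and remains in $U$.

(ii) All plant and controller states are bounded, $\|y\|\le\mu$, and $\|e\|+\|\dot e\|\le C\varepsilon$.

(iii) For every interval $[t_0,t]$ and every admissible motion $p$ on it with reserve $\eta$,
$$\|e(t)\|+\|\dot e(t)\|\le C\max\Big\{\mathrm e^{-\lambda(t-t_0)},\ \max_{t_0\le s\le t}\mathrm e^{-\lambda(t-s)}\psi_\eta(E_p(s))\Big\}.\tag{12}$$

(iv) For every admissible motion $p$ on a half-line with reserve $\eta$,
$$\limsup_{t\to\infty}\big(\|e\|+\|\dot e\|\big)\le C\,\psi_\eta\Big(\limsup_{t\to\infty}E_p\Big).$$
In particular, $e,\dot e\to0$ whenever some admissible motion tracks $q_d$ asymptotically. If $q_d$ is itself admissible, even with zero reserve, the convergence is exponential.

*Proof.* (i), (ii) Consider the open set where $\varepsilon>0$, $\|y\|<2\mu$ and $(q,\dot q)\in\Omega_q$. There the closed loop is measurable in time, locally bounded and locally Lipschitz in the state. Since $y(0)=0$, it has a unique maximal solution in this set.

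By (10), $\varepsilon\le1$ and $\dot\varepsilon\ge-\lambda\varepsilon$. Thus Lemma 2 applies, and $\varepsilon(s)\le\mathrm e^{\lambda(t-s)}\varepsilon(t)$ for $s\le t$. Integrating $\dot e_m=-\omega e_m+r$, with $e_m(0)=0$, $\|r\|\le2\mu\kappa\varepsilon$ and $\lambda\le\omega/4$, gives
$$\|e_m\|\le3\mu\kappa\varepsilon/\omega,\qquad\|\dot e_m\|\le5\mu\kappa\varepsilon.\tag{13}$$
From (1) and (3),
$$\kappa\varepsilon M\dot y=h-\tau+(1-\varepsilon)M\ddot q_d+Ma_m-\omega M\dot e_m-\kappa\dot\varepsilon My.\tag{14}$$

Suppose $\|y\|\ge1$, and let $\nu=y/\|y\|$. The point $\tau=P(ky)$ maximizes $ky^Tu-\|u\|^2/2$ over $U$. Hence
$$\nu^T\tau\ge\sigma(\nu)-\frac{\tau_{\max}^2}{2k}\ge\sigma(\nu)-\frac\gamma2.$$
Assumption 2(a) gives $\nu^Th\le\sigma(\nu)-\tau_0$, so $\nu^T(h-\tau)\le-\varepsilon(\tau_0-\gamma/2)$. Also, by (10),
$$-\kappa\dot\varepsilon\,\nu^TMy\le2\mu\kappa\varepsilon\lambda m_2-(1-\varepsilon)m_2\|\ddot q_d\|.$$
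The last term absorbs the contribution of $\ddot q_d$ in (14). For $V=\frac12y^TMy$, the bounds (9) and (13) now give
$$\frac{\kappa\varepsilon\dot V}{\|y\|}\le-\frac{\gamma\varepsilon}2+\mu\kappa\varepsilon(5m_2\omega+2\lambda m_2+m_3)\le\Big(K\kappa-\frac\gamma2\Big)\varepsilon<0.$$
Since $V>m_2/2$ implies $\|y\|>1$, it follows that $V\le m_2/2$ and $\|y\|\le\mu$.

By (8), (11) and (13), the plant state stays in a compact subset of $\Omega_q$. As $\varepsilon\ge\mathrm e^{-\lambda t}$, the solution is global. The same bounds give
$$\|e\|+\|\dot e\|\le C_0\varepsilon,\qquad C_0=(2\bar\alpha_2+5\mu\kappa)(1+1/\omega).\tag{15}$$
The claims about $\tau$ follow from (4).

(iii) Write $E=E_p$, and define
$$\delta=\dot p-\dot q_d,\qquad x=y+\frac{(1-\varepsilon)\delta}{\kappa\varepsilon}.$$
This substitution replaces $\ddot q_d$ by $\ddot p$ in (14):
$$\kappa\varepsilon M\dot x=-\tau+(1-\varepsilon)\tau_p+\varepsilon h+\Delta-\dot\varepsilon M(\kappa x+\delta),\tag{16}$$
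$$\Delta=(1-\varepsilon)(M\ddot p+h-\tau_p)+Ma_m-\omega M\dot e_m.$$
Here $M$ and $h$ are evaluated along the plant trajectory. Since $\tau_p$ and $h(t,p,\dot p)$ lie in $U$, we have $\|\ddot p\|\le2\tau_{\max}/m_1$. Therefore
$$\|M\ddot p+h-\tau_p\|\le L\|q-p\|+L_2\|\dot q-\dot p\|,$$
and (9), (13) yield
$$\|\Delta\|\le(\tau_0-\gamma)\varepsilon+\mu\kappa\varepsilon(3L/\omega+5L_2+5m_2\omega)+(L+L_2)E.\tag{17}$$

Set
$$C_1=\max\Big\{1,\ \frac1{\kappa\theta},\ \frac{4(L+L_2)}\gamma,\ \frac2\kappa\sqrt{c_U/\gamma}\Big\},$$
and consider the times at which
$$\varepsilon>C_1\psi_\eta(E).\tag{18}$$
At these times $\psi_\eta(E)<1$, so $E\le\psi_\eta(E)$. Hence
$$\|x-y\|\le\frac{E}{\kappa\varepsilon}\le\theta,\qquad(L+L_2)E\le\frac{\gamma\varepsilon}4.\tag{19}$$
For the ball, (18) also gives $\varepsilon^2(\varepsilon+\eta)\ge C_1^2E^2$. Since $\eta\le1$ and $\gamma\le\tau_0\le\tau_{\max}$,
$$c_U\|x-y\|^2\le\frac\gamma4(\varepsilon+\eta)\le\frac{\gamma\varepsilon}2+(1-\varepsilon)\eta\tau_{\max}.\tag{20}$$
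For a polytope, (20) holds because $c_U=0$.

With $N=N(x(t),M(t,q(t)))$, consider the absolutely continuous function
$$W=\varepsilon\big(\max\{N,N_0\}-N_0/2\big).$$
Under (18) we have $\|x\|\le\mu+\theta\le2\mu$, so
$$\tfrac18\sqrt{m_1}\,\varepsilon\le W\le2\mu\sqrt{m_2}\,\varepsilon.\tag{21}$$
We show that (18) implies $\dot W\le-\lambda W$.

*Case 1: $N\le N_0$.* Then $\|x\|\le1/4$ and $\|y\|<1/2$, so $\dot\varepsilon=-\lambda\varepsilon$. The derivative of $\max\{N,N_0\}$ vanishes almost everywhere on this set of times. Thus $\dot W=-\lambda W$.

*Case 2: $N>N_0$.* Fix a time at which $N,x,M$ are differentiable, and let $(\nu,\rho)$ attain the maximum in (5). The corresponding function of time touches $N$ from below, so it has the same derivative. Its terms containing $\dot M$ are at most $m_3\|x\|(1+\mu/2)/\|\nu\|_M$. Hence
$$\|\nu\|_M\dot N\le\nu^TM\dot x+3\mu^2m_3.$$
The reserve of $p$ gives $\nu^T\tau_p\le\sigma(\nu)-\eta\tau_{\max}$. Together with Lemma 1, Assumption 2(a) and (20), this yields
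$$\nu^T\big(-\tau+(1-\varepsilon)\tau_p+\varepsilon h\big)\le(\gamma/2-\tau_0)\varepsilon .$$
Combining these estimates with (16), (17), (19) and $K\kappa\le\gamma/4$, we obtain
$$\kappa\varepsilon\|\nu\|_M\dot N\le-\mu m_2\omega\kappa\varepsilon-\dot\varepsilon\,\nu^TM(\kappa x+\delta).$$
Now $\nu^TMx/\|\nu\|_M=N-\rho$ and $\|\nu\|_M\le\sqrt{m_2}$. Therefore
$$\dot W\le-\mu\sqrt{m_2}\,\omega\varepsilon-\chi\dot\varepsilon,\qquad\chi=\frac{N_0}2-\rho+\frac{\nu^TM\delta}{\kappa\|\nu\|_M}.$$
By (19), the last term of $\chi$ has magnitude at most $\sqrt{m_2}\,\theta\le N_0/4$. So $0\le\chi\le N_0$, and $-\chi\dot\varepsilon\le\lambda N_0\varepsilon$ however fast $\varepsilon$ grows. Since $\omega\ge4\lambda$, (21) gives $\dot W\le-\lambda W$.

If (18) fails at time $t$, then (12) follows from (15). Otherwise, let $s$ be the last time in $[t_0,t]$ at which it fails, or $s=t_0$ if there is none. Integration over $[s,t]$ and (21), which extends to $s$ by continuity, give
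$$\varepsilon(t)\le16\mu^2\mathrm e^{-\lambda(t-s)}\varepsilon(s).$$
Either $\varepsilon(s)\le C_1\psi_\eta(E(s))$, or $s=t_0$ and $\varepsilon(s)\le1$. This proves (12) with $C=16\mu^2C_0C_1$.

(iv) In (12), let $t\to\infty$ and then $t_0\to\infty$. For the last claim take $p=q_d$. ∎

*Remark 2:* The theorem may be applied in the coordinates $q-q_n(t)$, where $q_n$ is a known nominal motion with bounded acceleration. This adds $M\ddot q_n$ to $h$, and the constraints and the speed bound then refer to the deviation from $q_n$. If $q_d$ has a positive reserve, the choice $q_n=q_d$ recovers the usual local tracking guarantee at any speed.

*Remark 3:* The feedback gain $k/(\kappa\varepsilon)$ is unbounded if $\varepsilon\to0$. It can be capped by replacing $-\lambda\varepsilon$ in (10) with $-\lambda(\varepsilon-\varepsilon_0)$, where $0<\varepsilon_0<1$. Only Case 1 changes, and there $\dot W\le-\lambda W/2$ whenever $\varepsilon\ge2\varepsilon_0$. Thus (i) and (ii) persist, and (12) holds with $2C$, $\lambda/2$ and $\psi_\eta+\varepsilon_0$.

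## IV. Optimality Results

Fix a plant and its initial state. A *causal controller* is any deterministic map from references to solutions of (1) with $\tau\in U$, such that two solutions agree on $[0,t]$ whenever their references do. It may know the model and need not respect the state constraints.

### A. Dependence on the Torque Set

Consider $\ddot q=\tau$, starting at rest at the origin, and fix $\omega,\alpha_i,\beta_i$. This plant satisfies Assumption 2 if $2\omega\alpha_2\mathbb B$ lies in the interior of $U$. All references constructed below satisfy Assumptions 1 and 3.

**Theorem 2.** Say that error $A$ is *forced at level* $(E,\eta)$ if, for every causal controller, there are a reference and an admissible motion $p$ with reserve $\eta$, starting from the plant's initial state, such that
$$\sup_{t\ge0}E_p(t)\le E,\qquad\limsup_{t\to\infty}\|\dot e(t)\|\ge A.$$

(i) If $U$ is not a polytope, then for every $R>0$, error $RE$ is forced at level $(E,0)$ for all sufficiently small $E>0$.

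(ii) If $U$ is a ball and $n\ge2$, there is $c>0$ such that error $c\,\psi_\eta(E)$ is forced at level $(E,\eta)$ for all sufficiently small $E>0$ and $\eta\ge0$.

The proof uses manoeuvres that the reference reveals one step late. On a finite filtered probability space, a *plan* consists of

- a martingale $\xi_0,\dots,\xi_J$ in $\mathbb R^n$, with $\mathcal F_0$ trivial;
- $\mathcal F_j$-measurable torques $u_j\in U$;
- $\mathcal F_{j-1}$-measurable durations $T_j\ge0$, with $T_j\|u_j-\mathbb E[u_j\mid\mathcal F_{j-1}]\|\le1$.

Its gain is
$$\mathcal G=\mathbb E\sum_{j=1}^JT_j\big(\xi_j^Tu_j-\sigma(\xi_{j-1})\big).$$
If $\mathcal G>0$, then $\mathbb E\|\xi_J\|>0$, since otherwise every $\xi_j$ vanishes.

**Lemma 3.** There are $T_*,C_*>0$, depending only on $U,\omega,\alpha_1,\alpha_2$, with the following property. Let a plan satisfy $\mathcal G>0$ and $\sum_jT_j\le D$, and let $0<a\le T_*/\max\{D,1\}$. For every causal controller there are a reference and an admissible motion $p$ from rest at the origin with
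$$\sup_tE_p\le C_*a,\qquad\limsup_{t\to\infty}\|\dot e\|\ge a\Big(\frac{\mathcal G}{2\,\mathbb E\|\xi_J\|}-1\Big).$$
Each value of $\tau_p$ is a torque of the plan or lies in $U/2$.

*Proof.* Build the reference in rounds. A round begins at a time $t_0$ with $p$ and $q_d$ at rest at the origin. Put $t_j=t_{j-1}+aT_j$. On each nondegenerate interval $[t_{j-1},t_j]$, let $\ddot p=u_j$, and continue $\dot q_d$ affinely to the value
$$\dot q_d(t_j)=\dot p(t_{j-1})+aT_j\,\mathbb E[u_j\mid\mathcal F_{j-1}].$$
Then $\|\dot p-\dot q_d\|\le a$ at all nodes, and hence between them. Also $\|p-q_d\|\le aT_*$.

On $[t_J,t_J+1]$, return each path to rest at the origin by cubic interpolation. This operation is linear in the state at $t_J$, and both states are $O(T_*)$. For small $T_*$, Assumption 1 holds, $p$ stays in $\Omega_q$, the return torque lies in $U/2$, and $E_p\le C_*a$.

For each outcome, continue the reference by zero and apply the controller. The reference up to $t_j$ is $\mathcal F_{j-1}$-measurable. By causality and convexity,
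$$\dot q(t_j)-\dot q(t_{j-1})=aT_j\bar\tau_j$$
for some $\mathcal F_{j-1}$-measurable $\bar\tau_j\in U$. With $z_j=\dot p(t_j)-\dot q(t_j)$, the martingale property gives
$$\mathbb E[\xi_J^Tz_J]-\xi_0^Tz_0=a\,\mathbb E\sum_jT_j(\xi_j^Tu_j-\xi_{j-1}^T\bar\tau_j)\ge a\mathcal G.$$
Since $\|\xi_0\|\le\mathbb E\|\xi_J\|$, some outcome has
$$\max\{\|z_0\|,\|z_J\|\}\ge\frac{a\mathcal G}{2\,\mathbb E\|\xi_J\|}.$$
Moreover, $\|\dot e(t_j)\|\ge\|z_j\|-a$. Fix this outcome and begin the next round. Later rounds do not alter earlier errors. ∎

*Proof of Theorem 2.* (i) By Lemma 3 with $a=E/C_*$, it suffices to find, for each $R'>0$, a plan with $\mathcal G>R'\,\mathbb E\|\xi_J\|$. Suppose that for some $R'$ there is none, and define
$$\Psi(\xi)=\inf\{R'\,\mathbb E\|\xi_J\|-\mathcal G:\text{ plans with }\xi_0=\xi\}.$$
Then $0\le\Psi(\xi)\le R'\|\xi\|$. Plans can be concatenated, and a step of zero duration can split $\xi$ into any two points with mean $\xi$. Hence $\Psi$ is convex.

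Let $U(\xi)$ be the set of maximizers of $\xi^Tu$ over $U$. Suppose every unit vector $\bar\xi$ had a neighborhood on which $U(\xi)\subset U(\bar\xi)$. By compactness, finitely many of these faces would cover $\partial U$. Then $U$ would be the intersection of their supporting half-spaces, and so a polytope (compare [15]).

Consequently there are $\bar\xi$ and points $u_i\in U$ whose normal cones $\mathcal K_i=\{\xi:\xi^Tu_i=\sigma(\xi)\}$ lie at distances $s_i>0$ from $\bar\xi$, with $s_i\to0$. Write the projection of $\bar\xi$ onto $\mathcal K_i$ as $\bar\xi-s_ib_i$, where $\|b_i\|=1$. Then $\bar\xi^Tb_i=s_i$. Also $b_i$ belongs to the polar of $\mathcal K_i$, which is the closed cone generated by $U-u_i$. So there is $u_i'\in U\setminus\{u_i\}$ with
$$\frac{\bar\xi^T(u_i'-u_i)}{\|u_i'-u_i\|}\ge\frac{s_i}2.\tag{22}$$

Consider one step from $\bar\xi-s_ib_i$, of duration $2/\|u_i'-u_i\|$. With equal probabilities, it moves to $\bar\xi$ with torque $u_i'$, or to $\bar\xi-2s_ib_i$ with torque $u_i$. Its gain is the left side of (22). Therefore
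$$\Psi(\bar\xi-s_ib_i)\le\tfrac12\Psi(\bar\xi)+\tfrac12\Psi(\bar\xi-2s_ib_i)-\tfrac12s_i .$$
Pass to a subsequence with $b_i\to b$, subtract $\Psi(\bar\xi)$, and divide by $s_i$. A finite convex function is locally Lipschitz and has finite directional derivatives. The limit is thus
$$\Psi'(\bar\xi;-b)\le\Psi'(\bar\xi;-b)-\tfrac12,$$
a contradiction.

(ii) Let $X_j$ be a simple symmetric random walk from $0$, and take
$$\xi_j=\Big(1,\frac{X_j}{\sqrt J},0,\dots,0\Big)^T,\qquad u_j=(1-\eta)\tau_{\max}\frac{\xi_j}{\|\xi_j\|},\qquad T_j=\frac{\sqrt J}{\tau_{\max}}.$$
Normalization is 1-Lipschitz outside the open unit ball, so this is a plan.

We have $\mathbb E\|\xi_j\|\le\sqrt2$ for all $j$. From $\mathbb EX_J^2=J$ and $\mathbb EX_J^4\le3J^2$, Hölder's inequality gives $\mathbb E|X_J|\ge\sqrt{J/3}$. Jensen's inequality then gives $\mathbb E\|\xi_J\|\ge2/\sqrt3$. If $J\eta\le1/30$, it follows that
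$$\mathcal G\ge\sqrt J\,\big(2/\sqrt3-1-\sqrt2J\eta\big)\ge\sqrt J/10 .$$
Choose
$$a=\frac E{C_*},\qquad J=\Big\lfloor\min\Big\{\Big(\frac{\tau_{\max}T_*}a\Big)^{2/3},\frac1{30\eta}\Big\}\Big\rfloor .$$
For small $E$ and $\eta$, we have $J\ge3600$, Lemma 3 applies, and $p$ has reserve $\eta$. The forced error is at least
$$a(\sqrt J/30-1)\ge a\sqrt J/60\ge c\,\psi_\eta(E).\qquad∎$$

### B. Necessity of a Speed Bound

For $L_2=0$, condition (2) reads $\alpha_2\sqrt{m_2L}/\tau_0<1/(2\sqrt2)$. The next result shows that the right side cannot be replaced by any number greater than $1$.

**Theorem 3.** Let $0<\zeta<1/2$, and let $U$ be the unit disc. There is a smooth conservative plant $\ddot q+G_r(q)=\tau$ in $\mathbb R^2$ that satisfies Properties 1–2 and Assumption 2(a), with $L=1+\zeta$, $L_2=0$ and $\tau_0=1-\zeta$. There is also a family of smooth references with bounded acceleration and $e(0)=\dot e(0)=0$, satisfying Assumptions 1 and 3 with $\alpha_2=1+\zeta$ and $\omega=\sqrt L$, such that:

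(i) each reference is tracked asymptotically by some admissible motion that starts from the plant's initial state and remains in $\Omega_q$;

(ii) no causal controller achieves $e,\dot e\to0$ for all of them.

*Proof.* Take $\alpha_1=3$, $\beta_1=4$ and $\beta_2=2$. For sufficiently small $b\in(0,1/4)$, there is a smooth $f$ supported in $[1/2,3/2]$ with
$$|f|\le\zeta,\qquad|f'|\le1+\zeta,\qquad f(R)=1-1/R\ \text{ for }|R-1|\le b.$$
Let $G_r(q)=f(R)q/R$, where $R=\|q\|$. This is a gradient field whose Jacobian has eigenvalues $f'$ and $f/R$, which gives the stated constants. The references are
$$q_d(t)=\big(\cos(t+\varphi(t)),\ \sin(t+\varphi(t))\big)^T,$$
where $\varphi$ is smooth, bounded and zero near $t=0$, with $0\le\dot\varphi\le\zeta$, $\dot\varphi\to0$ and $\ddot\varphi$ bounded.

(i) Motion on the unit circle with angular speed $w$ is admissible if $\dot w^2+w^4\le1$. Since $\int_0^1(1-w^4)^{-1/2}dw<\infty$, the plant can stop, wait, and regain unit speed in finite time. A suitable waiting time gives it the phase $\lim\varphi$ modulo $2\pi$.

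(ii) Let $\Theta$ be the polar angle of $q$. While $|R-1|\le b$, every torque in $U$ gives
$$\ddot R\ge R\dot\Theta^2-f(R)-1=R\dot\Theta^2+1/R-2\ge2\dot\Theta-2.$$
Hence $Z=2(\Theta-t)-\dot R$ is nonincreasing in this annulus. A plant that lags behind the reference must therefore leave its vicinity in order to catch up.

Suppose a causal controller tracks every reference in the family. Let $\vartheta\in(-\pi,\pi]$ be the angle from $q_d$ to $q$. Fix a smooth nondecreasing step from $0$ to $1$ on a unit interval. Let $a_j=c\,2^{-j}$, with $c>0$ so small that each step scaled by $a_j$ has slope at most $\zeta$.

Inductively, suppose $\varphi$ is fixed on $[0,T_j]$ and equals a constant $\varphi_j$ near $T_j$. If it is continued as a constant, then $e,\dot e\to0$, and so $\vartheta,\dot R\to0$. Choose $s\ge T_j$ with $|2\vartheta(s)-\dot R(s)|<a_j$. Now change the continuation: raise $\varphi$ by $a_j$ on $[s,s+1]$ and keep it constant afterwards. By causality, the state at time $s$ is unchanged.

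Suppose the new error satisfied $\|e\|<b$ for all $t\ge s$. Then the plant would stay in the annulus, $\vartheta$ would be continuous, and $Z=2(\varphi+\vartheta)-\dot R$ would be nonincreasing. But $Z(s)<2\varphi_j+a_j$, whereas tracking of the new reference forces $Z\to2\varphi_j+2a_j$. So $\|e(t_j)\|\ge b$ at some $t_j\ge s$.

Put $T_{j+1}=t_j+2$ and repeat. The limiting reference belongs to the family, and by causality $\|e(t_j)\|\ge b$ for every $j$. This contradicts asymptotic tracking. ∎

*Remark 4:* This example has known inertia, is linearly parameterizable, and meets Assumptions 1–3 of [1]. The controller of [1] is deterministic and causal, so Theorem 1 of [1] cannot hold as stated. Its proof assigns independent update laws to two gains, $K_d$ and $K_2$, whose sum is by definition $M^{-1}(q)$. Theorem 1 above recovers constrained asymptotic tracking under the present assumptions, with a different controller.

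## V. Conclusion

Under a torque margin, a speed bound and a compatible initial state, one adaptive scalar keeps an uncertain E-L system safe and ties its tracking error to that of the best admissible motion. The loss is a constant factor for polytopic torque sets, and no other convex body permits this for deterministic causal controllers. For Euclidean balls in dimension at least two, the sharp exponent is $2/3$.

The constants are not optimized, and for polytopes they may grow exponentially with the dimension. The exact speed threshold and the sharp rates for other torque sets remain open.
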